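# A sharp regret certificate for Bayesian optimization from the gap of expected minimum simple regrets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishibashi et al. (2023) stop Bayesian optimization (BO) when an evaluation barely changes the posterior expectation of the minimum. This change, the gap of expected minimum simple regrets, has been read as a sign of an inefficient search, with no guarantee on the solution. We ask how large the regret can be when the gap is small. For every dataset, if the expected gap at a Thompson sample is at most $s$, then the posterior expected simple regret is at most $s^\alpha$ up to logarithmic factors. The exponent is $1/3$ for the linear and squared exponential kernels, and $\min\{\nu/(2\nu+d),\,2\nu/(6\nu+d)\}$ for the Matérn-$\nu$ kernel in dimension $d$. These exponents are optimal, in the Matérn case whenever $\nu>2$ or $d\ge2\nu$. For every kernel, we also bound the movement of the expected minimum under any adaptive continuation by the present one-step gaps.

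## 1 INTRODUCTION

This paper determines what a small gap of expected minimum simple regrets says about the solution returned by BO. The gap is the change that one evaluation causes in the posterior mean of $\min f$. Ishibashi et al. (2023) introduced it, bounded it from above, and built a stopping criterion on that bound.

To learn something from a small gap, one needs a lower bound on it. There are two reasons to doubt that such a bound exists. The gap concerns the value of the minimum, whereas regret concerns its location. The gap also looks only one step ahead, and one noisy observation can be almost worthless when many are valuable. Indeed, Ishibashi et al. (2023) and Wang et al. (2026) both note that the criterion may stop while the regret is large.

The gap is certainly uninformative at a point where $f$ is already known. We show that it is informative when measured at a posterior sample of the minimizer, whatever procedure collected the data. Our contributions are the following.

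1: We bound the posterior expected simple regret by a power of the expected gap, uniformly over datasets, for the three kernel families considered by Ishibashi et al. (2023). We also give a version for observed gaps.

2: We prove that the exponents are optimal, except in the Matérn range $d/2<\nu\le2$, where optimality remains open. The Matérn exponent changes form at $d=2\nu$.

3: For every kernel, we show that the one-step gaps control all later movement of the expected minimum, under any acquisition function and any stopping time.

## 2 BAYESIAN OPTIMIZATION AND THE GAP

We minimize $f$ over $\Theta=[-\frac12,\frac12]^d$ and write $f^*=\min f$. The surrogate $\hat f$ has a centered Gaussian process (GP) prior with continuous paths and kernel $k$. We assume that $k(\theta,\theta)\le1$ and that $\theta\mapsto k(\theta,\cdot)$ is injective. Observations have independent Gaussian noise of variance $\lambda^{-1}\in(0,\infty)$.

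A *dataset* is any finite list $\{(\theta_i,y_i)\}_{i=1}^t$. Points may repeat, and the $y_i$ are arbitrary real numbers. The posterior $p_t$ has mean $\mu_t$, covariance $k_t$, variance $\sigma_t^2$ and expectation $\mathbb E_t$. The minimizer $\hat\theta$ of $\hat f\sim p_t$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Its law $\pi_t$ is the distribution from which Thompson sampling draws.

Recommending a minimizer of $\mu_t$ has posterior expected simple regret
$$r_t=\min_\theta\mu_t(\theta)-\mathbb E_t[\min_\theta\hat f(\theta)].$$
The expected minimum simple regret and its gap are
$$R_t=\mathbb E_t[\min_\theta\hat f(\theta)]-f^*,\qquad \Delta R_{t+1}=|R_t-R_{t+1}|.$$
Averaging over the predictive distribution of $y_{t+1}$, we define
$$G_t(\theta)=\mathbb E_t[\Delta R_{t+1}\mid\theta_{t+1}=\theta],\qquad \bar G_t=\int G_t\,d\pi_t .$$

We call the following kernels *standard*, and attach an exponent $\alpha$ to each.

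| Kernel | Exponent $\alpha$ |
|---|---|
| Linear, $\theta^{\mathrm T}\theta'/d$ | $1/3$ |
| Squared exponential (SE), $\exp(-\lvert\theta-\theta'\rvert^2/2l^2)$ | $1/3$ |
| Matérn-$\nu$ with $d<2\nu$ | $2\nu/(6\nu+d)$ |
| Matérn-$\nu$ with $d\ge2\nu$ | $\nu/(2\nu+d)$ |

Positive constants $c,C$ may change from line to line. They depend on $k$, $d$ and $\lambda$, but never on the dataset or its size. We put $\psi(x)=x\log(e/x)$ and $\psi(0)=0$. This function is increasing and concave on $[0,1]$.

## 3 EXISTING GUARANTEES FOR STOPPING CRITERIA

Nguyen et al. (2017) threshold the expected improvement. Makarova et al. (2022) and Wang et al. (2026) certify regret through confidence bounds, and Wilson (2024) does so by posterior simulation. Xie et al. (2026) prove that their cost-aware rule is no worse than stopping immediately. For the gap, Ishibashi et al. (2023) give an upper bound $\Delta\tilde R_t$ and conditions under which it tends to zero. We know of no earlier bound on the regret in terms of the gap.

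Other one-step quantities can be misleading, because the value of information is not concave (Frazier and Powell, 2010). Take two alternatives with values $0$ and $\mathcal N(\sigma,\sigma^2)$, and let $\lambda=1$. One evaluation moves $\min\mu_t$ by at most $\sigma^2e^{-1/(2\sigma^2)}$ in expectation. Yet the regret is of order $\sigma$, and $\sigma^{-2}$ evaluations move $\min\mu_t$ by that order. Our results show that the expected minimum behaves very differently from the minimum of the expectation.

Several of our tools have earlier sources. Integration by parts and Hermite expansions are standard for Gaussian maxima (Chatterjee, 2014). Ding et al. (2015) bound the total variance of such maxima from below, while we need the part explained by one noisy observation. The function $h_t$ below is an analogue of the convex influence of De et al. (2022). Theorem 1 and its resampling argument are in the spirit of the decision-tree inequality of O'Donnell et al. (2005). Lemma 3 uses the selection-bias estimate of Russo and Zou (2016), and its product of dimension and entropy parallels Russo and Van Roy (2016). Takeno (2026) also controls regret through the posterior variance at the optimizer.

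## 4 PROPOSED CERTIFICATE

Our analysis passes through two functions,
$$a_t(\theta)=\mathbb E_t[k_t(\theta,\hat\theta)],\qquad h_t(\theta)=\mathbb E_t[(\mu_t(\theta)-\hat f(\theta))\,k_t(\theta,\hat\theta)].$$
Up to scaling, they are the average slope and the average curvature of $R_t-R_{t+1}$ as a function of the next observation. The slope can vanish through cancellation. The curvature is nonnegative, and it carries information about the location of the minimum.

### 4.1 One-Step Gaps Bound All Later Movement

**Theorem 1.** *For every kernel and dataset as in Section 2, we have $G_t\le1$ and*
$$|a_t|\le10\sqrt{1+\lambda^{-1}}\,\psi(G_t),\qquad 0\le h_t\le10(1+\lambda^{-1})\,\psi(G_t). \tag{1}$$
*Continue BO with any adaptive, possibly randomized, rule for $\tau\ge1$ evaluations, where $\tau$ is an almost surely finite stopping time. Then*
$$\begin{aligned}\mathbb E_t|R_t-R_{t+\tau}|&\le\Big(\lambda\,\mathbb E_t\sum_{i=1}^\tau a_t(\theta_{t+i})^2\Big)^{1/2}+2\lambda\,\mathbb E_t\sum_{i=1}^\tau h_t(\theta_{t+i})\\&\le30(1+\lambda)\,\mathbb E_t[\tau]\;\psi\big(\sup_\theta G_t(\theta)\big).\end{aligned}\tag{2}$$

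*Proof outline.* We remove from $\hat f$ the component learned from the new data and replace it with an independent Gaussian component. The resulting function has law $p_t$ whatever was observed. Evaluating $\hat f$ at its minimizer gives a one-sided bound on $R_t-R_{t+\tau}$. Since this difference has mean zero, one side suffices. The full proof is in Section A.

The right-hand side of (2) uses only the functions $a_t,h_t,G_t$ of the present posterior, and it does not involve the dimension. Taking $\tau=1$ gives
$$G_t\le\sqrt\lambda\,|a_t|+2\lambda h_t. \tag{3}$$
By (1) and (3), the slope and the curvature determine the expected gap up to a logarithmic factor.

### 4.2 Upper Bound of the Simple Regret by the Gap

**Theorem 2.** *Let $k$ be standard and $s\in(0,1]$. Every dataset with $\bar G_t\le s$ satisfies*
$$r_t\le C s^\alpha\log^C(e/s). \tag{4}$$
*More generally, (4) holds if some Borel set $A\subset\Theta$ has $\int_AG_t\,d\pi_t\le s$ and $\pi_t(A^c)\le\sqrt s$.*

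*Proof outline.* The function $h_t$ is the quadratic form of a positive operator whose trace is at least $r_t$. We split this trace into directions that a Thompson sample measures well and directions that it measures poorly. The first part is small because the gap is small. The second part is small because those directions contribute little variance at $\hat\theta$. Balancing the two parts gives a cube root.

For Matérn kernels we also use the slope. Their Hilbert spaces are closed under squaring, and the integral of a square against $\pi_t$ has no cancellation. This limits the variance that $\hat\theta$ can carry at each spatial scale. The full proof is in Section B.

### 4.3 Stopping with Observed Gaps

Theorem 2 concerns the expected gap. A run of observed gaps certifies the same power of $s$.

**Corollary 1.** *Let $k$ be standard and $s\in(0,\frac14]$. Starting from any dataset, make $M=\lceil C_0s^{-1/2}\log^3(e/s)\rceil$ steps of Thompson sampling, where $C_0$ is a sufficiently large constant. Let $\mathcal E$ be the event that all $M$ observed gaps are at most $s$. Then*
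$$\mathbb E_t[r_{t+M}\mathbf 1_{\mathcal E}]\le Cs^\alpha\log^C(e/s).$$

The proof is in Section C.

The computable statistic of Ishibashi et al. (2023, Eq. (2)) also obeys a cube-root bound, for a more elementary reason. Let $\mathrm{UCB},\mathrm{LCB}=\mu_{t-1}\pm\beta_t^{1/2}\sigma_{t-1}$, and let $\kappa=\min_{i<t}\mathrm{UCB}(\theta_i)-\min_\Theta\mathrm{LCB}$. Their statistic $\Delta\tilde R_t$ is $\kappa\sqrt{D_{\mathrm{KL}}[p_t\|p_{t-1}]/2}$ plus two nonnegative terms.

**Proposition 1.** *If $\theta_t$ minimizes $\mathrm{LCB}$ and $\mathrm{LCB}\le f\le\mathrm{UCB}$ on $\Theta$, then*
$$\min_{i\le t}f(\theta_i)-f^*\le\big(12(1+\lambda^{-1})\beta_t\,\Delta\tilde R_t\big)^{1/3}.$$

*Proof.* Put $\sigma=\sigma_{t-1}(\theta_t)$ and $u=\sigma^2/(\sigma^2+\lambda^{-1})$. The regret is at most $\kappa$, and it is also at most $2\beta_t^{1/2}\sigma$. Its cube is therefore at most $4\beta_t(1+\lambda^{-1})\kappa u$. Eq. (4) of Ishibashi et al. (2023) gives $D_{\mathrm{KL}}\ge\frac12(-\log(1-u)-u)\ge u^2/4$. Hence $\kappa u\le\sqrt8\,\Delta\tilde R_t$. □

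### 4.4 Limitations and Open Cases

We assume fixed hyperparameters and positive noise, and $r_t$ is regret under the model. The exponents are worst-case over datasets. The SE and Matérn examples below use many repeated evaluations and responses that are improbable under the prior, so typical runs may behave better. We do not analyze the automatic threshold of Ishibashi et al. (2023).

## 5 OPTIMALITY OF THE EXPONENTS

**Theorem 3.** *Let $k$ be linear, SE, or Matérn with $\nu>2$ or $d\ge2\nu$. There are arbitrarily small $s>0$ and datasets with*
$$\bar G_t\le s\qquad\text{and}\qquad r_t\ge c\,s^\alpha/\log(1/s).$$
*Hence $\alpha$ cannot be replaced in (4) by any larger number.*

For example, the optimal exponent of the Matérn-$5/2$ kernel is $5/(15+d)$ for $d\le5$ and $5/(10+2d)$ for $d\ge5$. We describe the constructions here and prove the theorem in Section D.

### 5.1 Linear and Squared Exponential Kernels

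We use a symmetric posterior whose value at the center is almost known, but whose gradient there is uncertain. Symmetry makes $a_t$ negligible. A Thompson sample has posterior variance of order $r_t^2$, so evaluating it changes the expected minimum by a fraction of order $r_t^2$ of the regret.

### 5.2 Matérn Kernels

We divide $\Theta$ into cubes of side $\ell$ and evaluate their centers many times. In each cube, we place two candidate minimizers at distance $\eta\ell$ on either side of the center. Up to logarithms, the regret is $\eta\ell^\nu$, the slope is at most $\eta^4\ell^{2\nu+d}$, and the curvature is at most $\eta^3\ell^{3\nu+d}$. A constant $\eta$ gives the exponent $\nu/(2\nu+d)$. When $d<2\nu$, taking $\eta=\ell^\nu$ gives the smaller exponent $2\nu/(6\nu+d)$.

## 6 CONCLUSION

Measured at a Thompson sample, the gap of expected minimum simple regrets certifies the regret after any history. To guarantee regret $\varepsilon$ for every dataset, a threshold of order $\varepsilon^{1/\alpha}$ is sufficient and, in the cases of Theorem 3, necessary, up to logarithmic factors. The optimal Matérn exponent for $d/2<\nu\le2$, a range that occurs only when $d\le3$, remains to be determined.

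## A Proof of Theorem 1

Fix a dataset and write $\mathbb E=\mathbb E_t$. The reproducing kernel Hilbert space (RKHS) $\mathcal H$ of $k_t$ contains the same functions as that of $k$, with norm
$$\|v\|^2=\|v\|_k^2+\lambda\sum_{i\le t}v(\theta_i)^2. \tag{5}$$
Put $\varphi_\theta=k_t(\theta,\cdot)$, so that $\|\varphi_\theta\|\le1$. Write $\hat f=\mu_t-g$ with $g(\theta)=Z(\varphi_\theta)$. Here $Z$ is isonormal on $\mathcal H$, that is, centered Gaussian with $\mathbb E[Z(u)Z(v)]=\langle u,v\rangle$. Define
$$F(Z)=-\min\hat f,\qquad\bar\varphi=\mathbb E\varphi_{\hat\theta},\qquad\Sigma=\mathbb E[\varphi_{\hat\theta}\otimes\varphi_{\hat\theta}],\qquad\rho=\mathbb E g(\hat\theta).$$
Then $a_t(\theta)=\langle\varphi_\theta,\bar\varphi\rangle$. Also $r_t\le\rho$, because $\min\mu_t\le\mu_t(\hat\theta)$.

The prior process has the law of $g$ plus an independent centered process. By Jensen's inequality, the mean of a convex functional of $g$ is at most its mean under the prior. We call this *domination*. In particular, $r_t\le\mathbb E\max g\le C$.

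We use two lemmas.

**Lemma 1.** *There is a self-adjoint operator $H\succeq0$ with $\operatorname{tr}H=\rho$ such that, for $u,v\in\mathcal H$,*
$$\mathbb E[FZ(v)]=\langle v,\bar\varphi\rangle,\qquad\mathbb E[F\,(Z(u)Z(v)-\langle u,v\rangle)]=\mathbb E[Z(u)v(\hat\theta)]=\langle u,Hv\rangle.$$
*Consequently $h_t(\theta)=\langle\varphi_\theta,H\varphi_\theta\rangle\ge0$ and $\int h_t\,d\pi_t=\operatorname{tr}(H\Sigma)\le\rho\|\Sigma\|_{\mathrm{op}}$.*

*Proof.* Let $u_1,\dots,u_n$ be orthonormal, and condition on the restriction of $Z$ to their orthogonal complement. Then $F$ is a convex Lipschitz function of $(Z(u_j))_j$, with gradient $(u_j(\hat\theta))_j$ almost everywhere. Gaussian integration by parts gives the first two equalities.

The form $\mathbb E[Z(u)v(\hat\theta)]$ is bounded, and the second equality shows that it is symmetric. It therefore defines $H$. By convexity, $u_1(\hat\theta)$ is nondecreasing in $Z(u_1)$, so $\langle u_1,Hu_1\rangle\ge0$.

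For an orthonormal basis, the martingale $\sum_{j\le n}Z(u_j)u_j$ converges to $g$ in $L^1$ of the supremum norm. Evaluating it at $\hat\theta$ and taking expectations gives $\operatorname{tr}H=\rho$. □

**Lemma 2.** *For any $n$ further observations, the function $X=\mu_t-\mu_{t+n}\in\mathcal H$ satisfies*
$$R_t-R_{t+n}\ge\langle X,\bar\varphi\rangle-\lambda\sum_{i=1}^nh_t(\theta_{t+i}).$$

*Proof.* Let $T=\lambda\sum_i\varphi_{\theta_{t+i}}\otimes\varphi_{\theta_{t+i}}$ and $B=T(I+T)^{-1}\preceq T$. Both operators have finite rank. Under $p_{t+n}$ we have $Z=\langle X,\cdot\rangle+Z'$, where $Z'$ is centered Gaussian with covariance $I-B$.

Let $X'\sim\mathcal N(0,B)$ be an independent element of $\mathcal H$. Then $\tilde Z=\langle X',\cdot\rangle+Z'$ is isonormal under $p_{t+n}$. If $\tilde\theta$ is the minimizer associated with $\tilde Z$, then
$$F(Z)\ge Z(\varphi_{\tilde\theta})-\mu_t(\tilde\theta)=F(\tilde Z)+X(\tilde\theta)-X'(\tilde\theta).$$
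Take expectations under $p_{t+n}$. The first two terms on the right give $\mathbb E_tF$ and $\langle X,\bar\varphi\rangle$.

For the third term, let $(b_j,u_j)$ be the nonzero eigenpairs of $B$. The conditional mean of $\langle X',u_j\rangle$ given $\tilde Z$ is $b_j\tilde Z(u_j)$. By Lemma 1, the mean of $X'(\tilde\theta)$ is thus
$$\sum_jb_j\langle u_j,Hu_j\rangle=\operatorname{tr}(HB)\le\operatorname{tr}(HT)=\lambda\sum_ih_t(\theta_{t+i}).$$
Since $R_t-R_{t+n}=\mathbb E_{t+n}F-\mathbb E_tF$, the claim follows. □

We now prove (1). Evaluate at $\theta$, and put
$$\varsigma^2=\sigma_t^2(\theta)+\lambda^{-1},\qquad w=(\mu_t(\theta)-y_{t+1})/\varsigma,\qquad D=R_t-R_{t+1}=\mathbb E[F\mid w]-\mathbb EF.$$
The variable $w$ is standard normal. Lemma 1 and the independence of the noise give
$$\mathbb E[Dw]=a_t(\theta)/\varsigma,\qquad\mathbb E[Dw^2]=h_t(\theta)/\varsigma^2.$$
The Gaussian Poincaré inequality gives $\mathbb ED^2\le\operatorname{Var}F\le1$, so $G:=\mathbb E|D|\le1$. The case $G=0$ is immediate. Otherwise let $x^2=8\log(e/G)$. For $j=1,2$, Hölder's inequality and $\mathbb P(|w|>x)\le e^{-x^2/2}$ give
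$$\mathbb E|Dw^j|\le x^2G+(\mathbb Ew^8)^{1/4}\,\mathbb P(|w|>x)^{1/4}\le8\psi(G)+105^{1/4}G/e\le10\psi(G).$$
Since $\varsigma^2\le1+\lambda^{-1}$, this proves (1).

For (2), note that adaptive sampling and stopping do not change the formula for the posterior. Apply Lemma 2 with $n=\tau$, and put $Y=R_t-R_{t+\tau}-\langle X,\bar\varphi\rangle$. The tower property gives $\mathbb EY=0$. Hence
$$\mathbb E|Y|=2\,\mathbb E\max\{-Y,0\}\le2\lambda\,\mathbb E\sum_ih_t(\theta_{t+i}).$$
The law of total variance for $Z(\bar\varphi)$ gives
$$\mathbb E\langle X,\bar\varphi\rangle^2=\mathbb E\langle\bar\varphi,B\bar\varphi\rangle\le\lambda\,\mathbb E\sum_ia_t(\theta_{t+i})^2. \tag{6}$$
These two bounds prove the first line of (2). The second line follows from (1) and $\tau\ge1$. □

## B Proof of Theorem 2

We first prove a bound for general kernels, and then collect the Sobolev estimates needed for the Matérn kernel.

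Let $\theta\mapsto[\theta]$ round $\Theta$ to a grid of $N\ge3$ points. Let $\omega$ be the prior mean of $\sup_\theta|\hat f(\theta)-\hat f([\theta])|$. Define
$$\zeta_m^2=\inf_{\dim V\le m}\int\operatorname{dist}(\varphi_\theta,V)^2\,d\pi_t(\theta),$$
where $V$ ranges over subspaces of $\mathcal H$.

**Lemma 3.** *Let $A\subset\Theta$ be Borel, $p=\pi_t(A^c)$ and $h_A=\int_Ah_t\,d\pi_t$. For every $m\ge1$,*
$$\rho\le3(m\,h_A\log N)^{1/3}+\sqrt{2\log N}\,(\zeta_m+3\omega)+p\sqrt{2\log(N/p)}.$$

*Proof.* Let $\Sigma_A=\int_A\varphi_\theta\otimes\varphi_\theta\,d\pi_t$ have eigenpairs $(b_j,u_j)$ in decreasing order. Then $\sum_{j>m}b_j\le\zeta_m^2$. Fix $x>0$, and let $Q$ project onto the orthogonal complement of the finitely many $u_j$ with $b_j>x$. Put $\xi(\theta)=Z(Q\varphi_\theta)$. By Lemma 1,
$$\rho=\sum_{b_j>x}\langle u_j,Hu_j\rangle+\mathbb E\xi(\hat\theta)\le\frac{\operatorname{tr}(H\Sigma_A)}x+\mathbb E\xi(\hat\theta)=\frac{h_A}x+\mathbb E\xi(\hat\theta).$$
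Moreover,
$$\int_A\|Q\varphi_\theta\|^2d\pi_t=\sum_{b_j\le x}b_j\le mx+\zeta_m^2.$$
Domination also applies to $\xi$. It gives $\mathbb E\xi(\hat\theta)\le\mathbb E\xi([\hat\theta])+\omega$ and $\|Q\varphi_{[\theta]}\|\le\|Q\varphi_\theta\|+2\omega$.

For a standard normal $w$ and an event $E$ of probability $q$, Jensen's inequality for the moment generating function gives $\mathbb E[w\mathbf 1_E]\le q\sqrt{2\log(1/q)}$. Apply this to the events $\{[\hat\theta]=i,\ \hat\theta\in A\}$, with probabilities $q_i$. Since $\sum_iq_i\log(1/q_i)\le\log N$, Cauchy–Schwarz gives
$$\mathbb E[\xi([\hat\theta])\mathbf 1_A(\hat\theta)]\le\sqrt{2\log N}\,(\sqrt{mx}+\zeta_m+2\omega).$$
On $A^c$, the same argument with $\|Q\varphi_i\|\le1$ gives $p\sqrt{2\log(N/p)}$. Finally, choose $x=(h_A^2/(m\log N))^{1/3}$, or let $x\downarrow0$ if $h_A=0$. □

For the Matérn kernel, $\|\cdot\|_k$ is equivalent to the norm of the Sobolev space $W_2^\gamma(\Theta)$ with $\gamma=\nu+d/2$ (Wendland, 2005, Chapter 10). Fix a finite set $U\ni0$ in the interior of $\Theta$ on which no nonzero polynomial of degree less than $\gamma$ vanishes identically. For $1/\ell\in\mathbb N$, tile $\Theta$ by the cubes $\Theta_x=x+\ell\Theta$ with centers $x\in\Lambda_\ell$, and put $U_\ell=\Lambda_\ell+\ell U$. The following estimates are standard. Part (c) is a vector-valued form of Moser's product inequality.

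**Lemma 4.** *Let $k$ be Matérn.*

*(a) For integers $0\le i<\nu$,*
$$\sum_{x\in\Lambda_\ell}\ell^{2i}\sup_{\Theta_x}|\partial_1^iv|^2\le C\Big(\ell^{2\nu}\|v\|_k^2+\sum_{u\in U_\ell}v(u)^2\Big).$$

*(b) For a fixed smooth $\chi$ supported in the interior of $\Theta$, and any $z\in\mathbb R^{\Lambda_\ell}$,*
$$\Big\|\sum_xz_x\,\chi((\cdot-x)/\ell)\Big\|_k\le C\ell^{-\nu}|z|.$$

*(c) If $v_1,\dots,v_n\in\mathcal H$ and $q=\sum_jv_j^2\le b^2$ on $\Theta$, then $\|q\|^2\le Cb^2\sum_j\|v_j\|^2$, with $C$ independent of $n$.*

*Proof.* (a) Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) give $\|v\|_{C^i(\Theta)}\le C(|v|_\gamma+\max_U|v|)$, where $|\cdot|_\gamma$ is the top-order seminorm. Rescaling $\Theta_x$ to $\Theta$ multiplies the squared seminorm by $\ell^{2\gamma-d}=\ell^{2\nu}$. The squared seminorms on the small cubes sum to at most the squared seminorm on $\Theta$.

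(b) The supports are disjoint, so the $W_2^j(\mathbb R^d)$ norm is at most $C\ell^{d/2-j}|z|$ for each integer $j$. Interpolation gives the case $j=\gamma$.

(c) The data term in (5) is bounded using $q^2\le b^2\sum_jv_j^2$. For the other term, extend each $v_j$ to $\mathbb R^d$ with the operator of Stein (1970). This operator is linear and bounded in both $W_2^\gamma$ and the supremum norm. Applying it to unit linear combinations shows that the extended vector $\mathbf v=(v_j)_j$ satisfies $|\mathbf v|\le Cb$.

Let $\nabla_x$ denote the forward difference with step $x$. For any integer $K>\gamma$, Plancherel's identity gives
$$\|v\|_{W_2^\gamma}^2\asymp\|v\|_{L^2}^2+\int\|\nabla_x^Kv\|_{L^2}^2\,|x|^{-d-2\gamma}dx.$$
In the Leibniz expansion of $\nabla_x^{2K}(\mathbf v\cdot\mathbf v)$, each term has a factor of order at least $K$. The other factor has length at most $Cb$. Thus $\|\nabla_x^{2K}q\|_{L^2}\le Cb\|\nabla_x^K\mathbf v\|_{L^2}$. Also $\|q\|_{L^2}\le Cb\|\mathbf v\|_{L^2}$, which proves (c). □

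We now prove the theorem in its general form. Put $\varepsilon=\psi(s)\in[s,1]$. By (1) and Jensen's inequality, $h_A\le C\varepsilon$ and $\int_A|a_t|\,d\pi_t\le C\varepsilon$. Since $|a_t|\le\|\bar\varphi\|$,
$$\|\bar\varphi\|^2=\int a_t\,d\pi_t\le C\varepsilon+\sqrt s\,\|\bar\varphi\|,\qquad\text{so}\qquad\|\bar\varphi\|\le C\sqrt\varepsilon. \tag{7}$$
Sample paths of the standard kernels have a Hölder norm with finite mean. We can therefore choose a grid with $\omega\le s$ and $\log N\le C\log(e/s)$. Lemma 3 then gives
$$r_t\le C\sqrt{\log(e/s)}\,\big((m\varepsilon)^{1/3}+\zeta_m\big)\qquad(m\ge1). \tag{8}$$

*Linear kernel.* Take $m=d$, for which $\zeta_m=0$.

*SE kernel.* Expand the factor $\exp(\theta^{\mathrm T}\theta'/l^2)$ of $k$ in its Taylor series. The terms of degree less than $J$ form a kernel of rank at most $J^d$. The remaining terms form a kernel with diagonal at most $Ce^{-J}$. Hence all $k(\theta,\cdot)$ lie within distance $Ce^{-J/2}$ of a subspace of dimension at most $J^d$.

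By (5), the inclusion of $\mathcal H$ in the RKHS of $k$ is a contraction. Its adjoint maps $k(\theta,\cdot)$ to $\varphi_\theta$. Thus $\zeta_{J^d}\le Ce^{-J/2}$. Take $J=\lceil\log(e/s)\rceil$ and $m=J^d$ in (8).

*Matérn kernel.* Let $V_{-1}=\{0\}$, and let $V_j$ be the span of the $\varphi_u$ with $u\in\bigcup_{0\le i\le j}U_{2^{-i}}$. Then $\dim V_j\le C2^{jd}$. A function orthogonal to $V_j$ vanishes on $U_{2^{-j}}$, so Lemma 4(a) gives $\operatorname{dist}(\varphi_\theta,V_j)\le C2^{-j\nu}$.

Let $q_j$ be the sum of the squares of an orthonormal basis of $V_j\ominus V_{j-1}$. Then
$$q_j\le C2^{-2j\nu},\qquad\operatorname{dist}(\varphi_\theta,V_J)^2=\sum_{j>J}q_j(\theta).$$
Lemma 4(c) gives $\|q_j\|\le C2^{j(d/2-\nu)}$. Since $\int q_j\,d\pi_t=\langle q_j,\bar\varphi\rangle$, it follows from (7) that
$$\int q_j\,d\pi_t\le C\min\{2^{-2j\nu},\ 2^{j(d/2-\nu)}\sqrt\varepsilon\}. \tag{9}$$

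If $d<2\nu$, choose $2^J\asymp\varepsilon^{-1/(6\nu+d)}$ and $m=\dim V_J$. Summing the second bound in (9) over $j>J$ gives $\zeta_m^2\le C\varepsilon^{4\nu/(6\nu+d)}$. Also $(m\varepsilon)^{1/3}\le C\varepsilon^{2\nu/(6\nu+d)}$.

If $d\ge2\nu$, choose $2^J\asymp\varepsilon^{-1/(2\nu+d)}$ and $m=1$. Use the second bound in (9) for $0\le j\le J$ and the first for $j>J$. This gives $\zeta_1^2\le C(J+1)\varepsilon^{2\nu/(2\nu+d)}$, while $\varepsilon^{1/3}\le\varepsilon^\alpha$.

In every case, (8) gives (4). □

## C Proof of Corollary 1

Consider one evaluation at $\theta$ at a time $u$. Let $D_-$ be the negative part of $R_u-R_{u+1}$, and let $G=G_u(\theta)>0$. Then $\mathbb E_uD_-=G/2$. Lemma 2, (6) and (1) give $\mathbb E_uD_-^2\le C\psi(G)^2$. By the Paley–Zygmund inequality,
$$\mathbb P(\Delta R_{u+1}>G/4)\ge c/\log^2(e/G).$$

Let $b$ be the right-hand side of (4) with $4s$ in place of $s$. If $r_u>b$, then Theorem 2 with $A=\{G_u\le4s\}$ forces $\pi_u(A^c)>\sqrt s$. In that case, the next Thompson step produces a gap larger than $s$ with conditional probability at least $q=c\sqrt s/\log^2(e/s)$.

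Hence the probability that $\mathcal E$ occurs and $r_u>b$ for all $t\le u<t+M$ is at most $(1-q)^M\le s$. Since $r_{t+M}\le C$, this event contributes at most $Cs$.

On the rest of $\mathcal E$, there is a first time $u<t+M$ with $r_u\le b$. The sequence $(r_u)$ is a nonnegative supermartingale, because $\min\mu_u$ is a minimum of martingales. By optional stopping, this case contributes at most $b$. □

## D Proof of Theorem 3

By (3) and Lemma 1,
$$\bar G_t\le\sqrt\lambda\int|a_t|\,d\pi_t+2\lambda\int h_t\,d\pi_t\le C\Big(\int|a_t|\,d\pi_t+\rho\|\Sigma\|_{\mathrm{op}}\Big). \tag{10}$$
We write $\mathbf e_1,\dots,\mathbf e_d$ for the coordinate vectors.

### D.1 Linear and squared exponential kernels

For the linear kernel, observe the value $0$ a total of $n$ times at each $\mathbf e_i/2$. Then $\hat f(\theta)=\varsigma\,\mathbf w^{\mathrm T}\theta$, where $\mathbf w$ is standard normal and $\varsigma\to0$ as $n\to\infty$. By symmetry, $a_t=0$. Also $r_t=\rho=c\varsigma$ and $\|\Sigma\|_{\mathrm{op}}\le C\varsigma^2$. Thus (10) gives $\bar G_t\le Cr_t^3$.

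For the SE kernel, let $L$ be large. Observe the origin $n\ge L^4/\lambda$ times, with responses chosen so that $\mu_t=-Lk(\cdot,0)$. Then $\mu_t(\theta)-\mu_t(0)\asymp L|\theta|^2$ on $\Theta$.

Put $\varphi_\theta^\pm=(\varphi_\theta\pm\varphi_{-\theta})/2$. The posterior is invariant under $\theta\mapsto-\theta$. Therefore $\bar\varphi=\mathbb E\varphi^+_{\hat\theta}$, and every $\varphi^+_\theta$ is orthogonal to every $\varphi^-_{\theta'}$. The odd part of $\hat f$ keeps its prior law, and $\sigma_t(0)\le L^{-2}$. Hence
$$\|\varphi^-_\theta\|\asymp|\theta|,\qquad\|\varphi^+_\theta\|\le\|\varphi_\theta^+-\varphi_0\|+\|\varphi_0\|\le C|\theta|^2+L^{-2}.$$

Let $\Gamma$ be the Lipschitz constant of $g$. By domination, $\mathbb E\Gamma^2\le C$. The inequality $\hat f(\hat\theta)\le\hat f(0)$ gives $|\hat\theta|\le C\Gamma/L$. It follows that
$$\rho=\mathbb E[g(\hat\theta)-g(0)]\le CL^{-1},\qquad\|\Sigma\|_{\mathrm{op}}\le CL^{-2},\qquad\int|a_t|\,d\pi_t\le(\mathbb E\|\varphi^+_{\hat\theta}\|)^2\le CL^{-4}.$$
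By (10), $\bar G_t\le CL^{-3}$. On the other hand,
$$r_t\ge\mu_t(0)-\mathbb E\min\{\hat f(\theta),\hat f(-\theta)\}\ge c|\theta|-CL|\theta|^2.$$
Taking $|\theta|$ to be a small multiple of $1/L$ gives $r_t\ge c/L$. □

### D.2 Matérn kernels

Fix an integer $K>\nu$. The next lemma lets us prescribe the law of the minimizer. Its first step is the classical inversion of choice probabilities (Hotz and Miller, 1993).

**Lemma 5.** *Let $P$ be a finite set in the interior of $\Theta$, and let $\pi^\circ$ be a probability vector on $P$ with positive entries. Fix a list of evaluation points that contains each $p\in P$ exactly $2K+1$ times, and let $g$ be its centered posterior process.*

*Then there are numbers $(b_p)_{p\in P}$ such that the minimizer $\hat p$ of $p\mapsto b_p-g(p)$ has law $\pi^\circ$. Moreover, along some sequence of datasets, $r_t$, $\int|a_t|\,d\pi_t$ and $\int h_t\,d\pi_t$ converge to the corresponding quantities for this minimization over $P$.*

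*Proof.* The function $b\mapsto\mathbb E\min_p(b_p-g(p))-\sum_p\pi_p^\circ b_p$ is concave. It is differentiable, because ties have probability zero. It is unchanged by adding a constant to $b$, and it tends to $-\infty$ as $\max b-\min b\to\infty$. It therefore has a maximizer, at which $\mathbb P(\hat p=p)=\pi^\circ_p$.

Write $k(\theta,\theta')=k_0(\theta-\theta')$, with spectral density $S(\xi)\asymp(1+|\xi|^2)^{-\nu-d/2}$. Define
$$\Psi_\epsilon(x)=\sum_{|j|\le K}(-1)^j\binom{2K}{K+j}k_0(x-j\epsilon\mathbf e_1)=\int(2-2\cos\epsilon\xi_1)^Ke^{i\xi\cdot x}S(\xi)\,d\xi.$$
Then $|\Psi_\epsilon|\le\Psi_\epsilon(0)$. Since $K>\nu$, Fatou's lemma gives $\epsilon^{-2K}\Psi_\epsilon(0)\to\infty$ as $\epsilon\to0$. Away from the origin $k_0$ is smooth, so $\Psi_\epsilon=O(\epsilon^{2K})$ on compact sets avoiding $0$. We can thus choose $\delta_\epsilon\to0$ and $L_\epsilon\to\infty$ such that
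$$L_\epsilon\sup_{\delta_\epsilon\le|x|\le\sqrt d}|\Psi_\epsilon(x)|/\Psi_\epsilon(0)\to0.$$

Move the copies of each $p$ to the points $p+j\epsilon\mathbf e_1$, $|j|\le K$. Every linear combination of kernel functions at the evaluation points is the posterior mean for some responses. Choose the responses so that
$$\mu_t=\sum_p(b_p-L_\epsilon)\,\Psi_\epsilon(\cdot-p)/\Psi_\epsilon(0).$$
The function $\mu_t+L_\epsilon$ equals $b_p+o(1)$ at $p$. It is at least $b_p-o(1)$ within distance $\delta_\epsilon$ of $p$, and it equals $L_\epsilon+o(1)$ outside these balls.

Realize the centered posterior processes $g_\epsilon$ by subtracting from one prior sample its regression on its own noisy values, using one fixed noise vector. Then $g_\epsilon\to g$ uniformly almost surely, with an integrable envelope, and the covariances converge uniformly. Consequently $\hat\theta\to\hat p$ almost surely. Also $\min\mu_t+L_\epsilon\to\min_pb_p$, and $\min\hat f+L_\epsilon\to\min_p(b_p-g(p))$ in $L^1$. This proves the convergence of $r_t$.

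By their definitions and dominated convergence, $a_t$ and $h_t$ converge uniformly to continuous limits. Since $\pi_t\to\pi^\circ$ weakly, the two integrals converge as well. □

Lemma 1 holds with the same proof for minimization over $P$. It is therefore enough to bound the regret $r^\circ$ and the right-hand side of (10) in the finite problem. From now on, $\bar\varphi$, $\Sigma$, $\rho$ and $a$ refer to that problem.

*The design.* Fix a smooth $\chi$ that is supported in the interior of $\Theta$, vanishes on $U$, and equals the first coordinate on a ball of radius $\eta_0$ about the origin. Let $\ell$ be small, $m=\ell^{-d}$ and $\eta\in(0,\eta_0]$. Put
$$P=\{x\pm\eta\ell\mathbf e_1:x\in\Lambda_\ell\},\qquad\varphi_x^\pm=\tfrac12(\varphi_{x+\eta\ell\mathbf e_1}\pm\varphi_{x-\eta\ell\mathbf e_1}).$$
Evaluate each point of $P$ exactly $2K+1$ times. Evaluate each point of $U_\ell$ at least $\eta^{-4}\ell^{-2\nu}/\lambda$ times. By (5) and Lemma 4(a), for integers $0\le i<\nu$,
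$$\sum_{u\in U_\ell}v(u)^2\le\eta^4\ell^{2\nu}\|v\|^2,\qquad\sum_x\ell^{2i}\sup_{\Theta_x}|\partial_1^iv|^2\le C\ell^{2\nu}\|v\|^2. \tag{11}$$

The function $v_z=\sum_xz_x\chi((\cdot-x)/\ell)$ vanishes on $U_\ell$ and equals $\pm\eta z_x$ at $x\pm\eta\ell\mathbf e_1$. By (5) and Lemma 4(b), $\|v_z\|\le C\ell^{-\nu}|z|$. Taking inner products with these functions gives
$$\Big\|\sum_xz_x\varphi_x^-\Big\|\ge c\eta\ell^\nu|z|,\qquad\|\varphi_p-\varphi_{p'}\|\ge c\eta\ell^\nu\quad(p\ne p'\in P). \tag{12}$$

*The regret.* We use Nazarov's inequality (Chernozhukov et al., 2017). It states that if $Y$ is the maximum of $n$ jointly Gaussian variables with arbitrary means and standard deviations at least $\varsigma$, then
$$\mathbb P(0<Y\le u)\le u(\sqrt{2\log n}+2)/\varsigma .$$
Both choices of $\pi^\circ$ below have entries at most $1/m\le1/4$. Let $p_0$ minimize $b_p$, and put $Y=\max_{p\ne p_0}\{b_{p_0}-g(p_0)-b_p+g(p)\}$. Then $r^\circ=\mathbb E\max\{Y,0\}$ and $\mathbb P(Y\le0)=\pi^\circ_{p_0}\le1/4$. By (12) and Nazarov's inequality, $Y$ exceeds $c\eta\ell^\nu/\sqrt{\log(1/\ell)}$ with probability at least $1/2$. Hence
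$$r^\circ\ge c\,\eta\ell^\nu/\sqrt{\log(1/\ell)}. \tag{13}$$

*The case $d\ge2\nu$.* Take $\eta=\eta_0$ and let $\pi^\circ$ be uniform. Then (11) with $i=0$ gives $\|\Sigma\|_{\mathrm{op}}\le C\ell^{2\nu+d}$. Since $\bar\varphi\otimes\bar\varphi\preceq\Sigma$,
$$\int|a|\,d\pi^\circ\le\langle\bar\varphi,\Sigma\bar\varphi\rangle^{1/2}\le\|\Sigma\|_{\mathrm{op}}.$$
Also $\rho\le C$. Lemma 5, (10) and (13) now give datasets with $\bar G_t\le C\ell^{2\nu+d}$ and $r_t\ge c\ell^\nu/\sqrt{\log(1/\ell)}$, as required.

*The case $d<2\nu$ and $\nu>2$.* Take $\eta=\ell^\nu$. Taylor's formula at the centers $x\in U_\ell$, together with (11) for $i=1,2$, gives
$$\sum_x\langle v,\varphi_x^-\rangle^2\le C\eta^2\ell^{2\nu}\|v\|^2,\qquad\sum_x\langle v,\varphi_x^+\rangle^2\le C\eta^4\ell^{2\nu}\|v\|^2. \tag{14}$$
In particular, $\|\sum_x\varphi_x^+\|\le C\eta^2\ell^\nu\sqrt m$.

Let $-\sum_xz_x\varphi_x^-$ be the orthogonal projection of $\sum_x\varphi_x^+$ onto the span of the $\varphi_x^-$. By (12),
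$$|z|\le C\eta\sqrt m=C\ell^{\nu-d/2},$$
which is less than $1$ for small $\ell$. We may therefore set $\pi^\circ(x\pm\eta\ell\mathbf e_1)=(1\pm z_x)/(2m)$.

With this choice, $\bar\varphi=m^{-1}\sum_x(\varphi_x^++z_x\varphi_x^-)$ is orthogonal to every $\varphi_x^-$, and $\|\bar\varphi\|\le C\eta^2\ell^\nu/\sqrt m$. By Cauchy–Schwarz and (14),
$$\int|a|\,d\pi^\circ=\frac1m\sum_x|\langle\varphi_x^+,\bar\varphi\rangle|\le\frac{C\eta^4\ell^{2\nu}}m=C\ell^{6\nu+d}.$$
The bounds (14) also give $\|\Sigma\|_{\mathrm{op}}\le C\eta^2\ell^{2\nu}/m$ and $\max_P\|\varphi_p\|\le C\eta\ell^\nu$. The latter implies $\rho\le\mathbb E\max_Pg\le C\eta\ell^\nu\sqrt{\log(1/\ell)}$.

Lemma 5, (10) and (13) now give datasets with
$$\bar G_t\le s:=C\ell^{6\nu+d}\sqrt{\log(1/\ell)},\qquad r_t\ge\frac{c\,\ell^{2\nu}}{\sqrt{\log(1/\ell)}}\ge\frac{c\,s^{2\nu/(6\nu+d)}}{\log(1/s)}.$$
Letting $\ell\to0$ completes the proof. □
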